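\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\allowdisplaybreaks

\begin{document}

\title{The Value of Information and Sharp Near-Optimality Conditions for Two Classes of Partially Observed Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
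\maketitle

\begin{abstract}
Meng, Shi and Tang showed that an $\eps$-optimal control of a partially observed forward-backward system satisfies the first-order minimum condition up to an error $C\eps^{1/2}$. For two classes of systems, we determine how far the error can be lowered when the cost is also within $\eta\ge\eps$ of the optimum under full information. We assume deterministic coefficients with two bounded derivatives, uncontrolled diffusion coefficients and a scalar recursive cost with bounded data. We measure the error by the integrated Hamiltonian gap, which is their error when the control enters affinely. If the control acts on the state through the noise channels, the gap is at most $C(\eps\eta\log(1/\eta))^{1/2}$. It is therefore at most $C\eps\sqrt{\log(1/\eps)}$ when further information has no value. For a linear state equation with an additive cost and an uncontrolled sensor with independent noise, the gap is at most $C\eps^{1/2}\eta^{1/(2\nu+1)}$ if the state noise reaches the control directions in $\nu\ge1$ Kalman steps. For $\eta=\eps$ this gives the orders $5/6,\,7/10,\,9/14,\dots$. Examples show that, as estimates uniform over the costs, both bounds are optimal up to a constant for all small $0<\eps\le\eta$.
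\end{abstract}

\textbf{Keywords} Near-Optimal Control, Forward-Backward Stochastic Differential Equation, Partial Information, Value of Information, Lower Bound

\section{Introduction}

A control obtained by approximation is only near-optimal, and it satisfies the maximum principle only up to an error. The size of this error decides how much the principle says about such a control. It also matters in computation, since the Hamiltonian gap is the quantity monitored by methods of successive approximations (see Ji and Xu \cite{JX}, Ji and Liu \cite{JL}).

Elliott and Kohlmann \cite{EK} used Ekeland's principle to obtain necessary conditions for certain near-optimal stochastic controls. Zhou \cite{Z} treated all $\eps$-optimal controls of a diffusion with a general control domain and obtained every order below $1/3$. Meng and Shen \cite{MS} reached the order $1/3$. Recursive and forward-backward systems were studied in \cite{HHLW,ZHL}.

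For partially observed forward-backward systems with correlated noises, the maximum principle is due to Wang, Wu and Xiong \cite{WWX}; see also \cite{MST2}. On a convex control domain, Meng, Shi and Tang \cite{MST} proved its near-optimal version with the error $C\eps^{1/2}$. More recently, Sun, Wen, Xiong and Xu \cite{SWXX} constructed near-optimal controls for a partially observed linear quadratic problem. To our knowledge, $1/2$ is the best order in this literature that holds for all $\eps$-optimal controls. It is what a bound on the second variation of the cost gives, and it does not reflect how much the controller observes.

The purpose of this paper is to show that the coefficient of $\eps^{1/2}$ is governed by the information that the controller lacks, and to find its exact size. Let $V$ and $V_0$ be the optimal costs under partial and full information. Suppose that $J(u)\le V+\eps$ and $J(u)\le V_0+\eta$, where $\eps\le\eta\le1/2$. For an $\eps$-optimal control one can take $\eta=\eps+V-V_0$, provided this is at most $1/2$. We bound the integrated Hamiltonian gap of $u$ by $C\eps^{1/2}\omega_\nu(\eta)$, where
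\begin{equation}\label{omega}
\omega_\nu(\eta)=
\begin{cases}
\sqrt{\eta\log(1/\eta)},&\nu=0,\\
\eta^{1/(2\nu+1)},&1\le\nu<\infty,\\
1,&\nu=\infty.
\end{cases}
\end{equation}
The case $\nu=0$ covers nonlinear forward-backward systems in which the control acts through the noise channels (Theorem \ref{thm1}). There the constant does not depend on the gain of an uncontrolled sensor. The other cases concern linear state equations with additive costs and uncontrolled, possibly nonlinear, sensors with independent noise. The index $\nu$ counts the Kalman steps from the state noise to the control directions (Theorem \ref{thm2}). For every linear state equation with a nonzero control matrix, with controls in the unit ball, we construct costs that attain the bound (Theorem \ref{thm3}).

Throughout, the coefficients are deterministic, the diffusion coefficients are uncontrolled, and the cost is the initial value of a scalar backward equation with bounded data. These are restrictions of the model in \cite{MST}. Remark \ref{rmk} shows that the improvement fails for the general cost considered there.

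Several tools are borrowed. Mixing two policies and writing a cost difference as an expected advantage are familiar from Kakade and Langford \cite{KL}. The use of smooth subsolutions follows Fleming and Vermes \cite{FV}. The integration by parts is of Bismut's type \cite{B}, and it rests on the estimate for fast controls of Seidman \cite{S}. The new step is to bound the second variation of the cost by the regret against a fully informed controller.

Section 2 formulates the problem. Section 3 proves the upper and lower bounds, and Section 4 concludes.

\section{Formulation of Problem}

Fix $T>0$. Let $W$ and $Y$ be independent standard Brownian motions, of any finite dimensions, on $(\Omega,\mathscr F,\mathbb P)$. The augmented filtrations of $W$, $Y$ and $(W,Y)$ are $\mathbb F^W$, $\mathbb F^Y$ and $\mathbb F=\{\mathscr F_t\}$. The control domain $U$ is a nonempty compact subset of a Euclidean space. We write $\|\cdot\|_r$ for an $L^r$ norm, and $C,c$ for positive constants that may change from line to line.

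Consider the state and observation equations
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx&=b(t,x,u)\,dt+\sigma_1(t,x)\,dW+\sigma_2(t,x)\,dW^u,& x(0)&=x_0,\\
dy&=f(t,x,y,z,u)\,dt+z_1\,dW+z_2\,dW^u,& y(T)&=\phi(x(T)),\\
dY&=h(t,x,u)\,dt+dW^u,& Y(0)&=0,
\end{aligned}\right.
\end{equation}
where $x\in\R^n$, $y\in\R$ and $z=(z_1,z_2)$. The last equation defines $W^u$.

\begin{definition}
The set $\cA$ of admissible controls consists of the $U$-valued $\mathbb F^Y$-progressive processes. The set $\cA_0$ of fully informed controls consists of the $U$-valued $\mathbb F$-progressive processes.
\end{definition}

\begin{ass}\label{A}
The coefficients are deterministic Borel functions, continuous in the control and twice continuously differentiable in $(x,y,z)$. A constant $K$ bounds their first and second derivatives in $(x,y,z)$, as well as $h$, $\sigma_2$, $\phi$, $f(t,x,0,0,a)$, $b(t,0,a)$ and $\sigma_1(t,0)$.
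\end{ass}

Put $\tilde b=b-\sigma_2h$ and $\tilde f=f-\langle z_2,h\rangle$. Eliminating $W^u$ gives
\begin{equation}\label{ref}
dx=\tilde b\,dt+\sigma_1\,dW+\sigma_2\,dY,\qquad dy=\tilde f\,dt+z_1\,dW+z_2\,dY.
\end{equation}
For $u\in\cA_0$ this system has a unique solution, with moments of all orders. We use the standard comparison, stability and $L^r$ estimates for Lipschitz backward equations \cite{EPQ,BDHPS}. For an adapted process $X$, put
\[
\rho_t[X]=\exp\Big\{\int_0^th(s,X,u)\,dY-\frac12\int_0^t|h(s,X,u)|^2ds\Big\}.
\]
Then $(W,W^u)$ is a Brownian motion under $d\mathbb P^u=\rho_T[x^u]\,d\mathbb P$. The cost is $J(u)=y^u(0)$. When $f=-l(t,x,a)$, it is the additive cost
\begin{equation}\label{add}
J(u)=\E^u\Big[\phi(x^u(T))+\int_0^Tl(t,x^u,u)\,dt\Big].
\end{equation}

\begin{pro}
Minimize $J(u)$ over $u\in\cA$, subject to \eqref{sys}.
\end{pro}

Set $V=\inf_{\cA}J$ and $V_0=\inf_{\cA_0}J$. The number $V-V_0\ge0$ is the value of full information.

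\begin{definition}
A control $u\in\cA$ is $\eps$-optimal if $J(u)\le V+\eps$. For $0<\eps\le\eta\le1/2$, it is $(\eps,\eta)$-optimal if in addition $J(u)\le V_0+\eta$.
\end{definition}

From now on $L=2+\log(1/\eta)$, which is comparable to $\log(1/\eta)$. We close the section with two elementary lemmas. The first takes the place of Ekeland's principle.

\begin{lemma}\label{descent}
Let $\psi$ have a Lipschitz derivative on $[0,\bar\delta]$ and satisfy $\psi\ge\psi(0)-\eps$. Let $M>0$, and suppose that $\psi''(\delta)\le M$ for almost every $\delta$ with $\psi(\delta)\le\psi(0)$ and $\psi'(\delta)\le0$. Then
\[
-\psi'(0)\le\sqrt{2M\eps}+2\eps/\bar\delta.
\]
\end{lemma}

\begin{proof}
Suppose $G=-\psi'(0)>0$. Up to the first zero of $\psi'$ we have $\psi'(\delta)\le-G+M\delta$. This inequality therefore holds up to $\delta_1=\min\{\bar\delta,G/M\}$. Integrating it gives $\eps\ge G\delta_1/2$.
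\end{proof}

\begin{lemma}\label{holder}
(i) On any measure space, if $\|F\|_2\le K/\eta$, then $\|FS\|_1\le C(\|F\|_1+\eta)\|S\|_L$.

(ii) If $N$ is a Brownian motion and $\zeta$ is progressive with $\E\int_0^T|\zeta|^2dt\le K^2$, then
\[
\E\int_0^T|\zeta|\,dt\le C\sqrt L\,\Big(\E\Big|\int_0^T\zeta\,dN\Big|+\eta\Big).
\]
The constants depend only on $K$ and $T$.
\end{lemma}

\begin{proof}
With $m=\|F\|_1+\eta$, interpolation gives $\|F\|_{L/(L-1)}\le m(K/\eta^2)^{2/L}\le Cm$. H\"older's inequality proves (i). For (ii), take $F=\int_0^T\zeta\,dN$ and $S=\int_0^T1_{\{\zeta\ne0\}}\zeta|\zeta|^{-1}dN$, so that $\E[FS]=\E\int_0^T|\zeta|dt$. A stochastic integral with quadratic variation at most $s^2$ has $L^r$ norm at most $Cs\sqrt r$. Hence $\|S\|_L\le C\sqrt L$.
\end{proof}

\section{Main Results}

Fix $u\in\cA$, with state $(x^u,y^u,z^u)$. For our cost, the Hamiltonian of \cite{MST} is
\begin{align*}
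H(t,x,y,z,a)={}&\langle p(t),b(t,x,a)\rangle+\langle q_1(t),\sigma_1(t,x)\rangle+\langle q_2(t),\sigma_2(t,x)\rangle+k(t)f(t,x,y,z,a)\\
&-\big\langle\sigma_2(t,x^u(t))^\top p(t)+k(t)z_2^u(t),\,h(t,x,a)\big\rangle.
\end{align*}
The adjoint equation is
\[
\left\{
\begin{aligned}
dk&=-H_y\,dt-H_{z_1}dW-H_{z_2}dW^u,& k(0)&=-1,\\
dp&=-H_x\,dt+q_1\,dW+q_2\,dW^u,& p(T)&=-k(T)\phi_x(x^u(T)),
\end{aligned}\right.
\]
with derivatives taken at $(x^u,y^u,z^u,u)$. Write $\cH(t,a)=H(t,x^u(t),y^u(t),z^u(t),a)$. The \emph{Hamiltonian gap} of $u$ is
\begin{equation}\label{gap}
\cR(u)=\sup_{v\in\cA}\E^u\int_0^T\big[\cH(t,u(t))-\cH(t,v(t))\big]dt.
\end{equation}
If $U$ is convex and $b,f,h$ are affine in the control, the integrand is $\cH_a(t,u)\cdot(u-v)$. The necessary condition of \cite{MST} then reads $\cR(u)\le C\eps^{1/2}$.

For $v\in\cA$, $\delta\in[0,1]$ and any coefficient $\chi$, put
\[
\Delta\chi=\chi(\cdot,v(t))-\chi(\cdot,u(t)),\qquad \chi^\delta=\chi(\cdot,u(t))+\delta\Delta\chi.
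\]
Let $(x^\delta,y^\delta,z^\delta)$ solve \eqref{ref} with the drifts $\tilde b^\delta$ and $\tilde f^\delta$, and set $\cJ(\delta)=y^\delta(0)$.

\begin{lemma}\label{mix}
Under Assumption \ref{A}, $\cJ(\delta)\ge V$ for all $\delta\in[0,1]$, and
\[
\cJ'(0)=\E^u\int_0^T[\cH(t,v(t))-\cH(t,u(t))]\,dt.
\]
\end{lemma}

\begin{proof}
The inequality is the usual chattering argument. Let $E_j=\bigcup_{0\le i<j}[iT/j,(i+\delta)T/j)$. Let $u_j\in\cA$ equal $v$ on $E_j$ and $u$ elsewhere. Since $1_{E_j}-\delta\to0$ weakly$^*$ in $L^\infty(0,T)$, the processes
\[
\int_0^\cdot(1_{E_j}-\delta)\Delta\tilde b(t,x^\delta)\,dt
\quad\text{and}\quad
e_j=\int_0^\cdot(1_{E_j}-\delta)\Delta\tilde f(t,x^\delta,y^\delta,z^\delta)\,dt
\]
tend to zero uniformly in time, almost surely and in every $L^r$. Gronwall's inequality gives $\sup_t|x^{u_j}-x^\delta|\to0$ in every $L^r$. The pair $(y^\delta+e_j,z^\delta)$ solves the backward equation for $u_j$, up to a terminal error that tends to zero in $L^2$ and a drift error bounded by $C|e_j|+C(1+|z^\delta|)|x^{u_j}-x^\delta|$. Hence $J(u_j)\to\cJ(\delta)$.

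The derivative formula is the duality relation of \cite{WWX,MST2}. The derivatives of the state at $\delta=0$ satisfy
\begin{align*}
dx'&=(b_xx'-\sigma_2h_xx'+\Delta\tilde b)\,dt+\sigma_{1,x}x'\,dW+\sigma_{2,x}x'\,dW^u,\\
dy'&=(f_xx'-\langle z_2^u,h_xx'\rangle+f_yy'+f_zz'+\Delta\tilde f)\,dt+z_1'\,dW+z_2'\,dW^u,
\end{align*}
with $x'(0)=0$ and $y'(T)=\phi_xx'(T)$. The process $\langle p,x'\rangle+ky'$ starts at $-y'(0)$ and ends at $0$. By It\^o's formula, its drift under $\mathbb P^u$ is $\langle p,\Delta\tilde b\rangle+k\Delta\tilde f=\cH(t,v)-\cH(t,u)$. Taking expectations finishes the proof.
\end{proof}

We first treat systems in which the control acts through the noise channels.

\begin{ass}\label{M}
We have $\tilde b(t,x,a)=b_0(t,x)+\sigma_1(t,x)\beta(t,x,a)$ for Borel functions $b_0$ and $\beta$. Here $b_0$ is uniformly Lipschitz in $x$, $b_0(\cdot,0)$ is bounded, and $\beta$ is bounded and continuous in $a$.
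\end{ass}

This holds, for instance, if $b$ is bounded and $\sigma_1\sigma_1^\top$ is uniformly positive definite.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A} and \ref{M} hold. Every $(\eps,\eta)$-optimal control satisfies
\begin{equation}\label{bound1}
\cR(u)\le C\sqrt{\eps\,\eta\log(1/\eta)}.
\end{equation}
The constant depends only on $T$ and on bounds for $\phi$, $f(t,x,0,0,a)$, $\beta$, the differences $h(t,x,a)-h(t,x,a')$, and the first two derivatives of $f$ in $(y,z)$.
\end{theorem}

\begin{proof}
\emph{Step 1. Moving the control into the backward equation.}
Let $\bar x$ solve $d\bar x=b_0dt+\sigma_1dW+\sigma_2dY$ with $\bar x(0)=x_0$. Fix $a_0\in U$ and put $h_0(t)=h(t,\bar x(t),a_0)$. Let $\mathbb Q$ be the Girsanov measure under which $N=(W,Y-\int h_0dt)$ is a Brownian motion. Define
\[
g(t,y,z,a)=-f(t,\bar x,y,z,a)+\langle z_1,\beta(t,\bar x,a)\rangle+\langle z_2,h(t,\bar x,a)-h_0(t)\rangle,
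\qquad g^*=\min_{a\in U}g.
\]
Let $\Theta^\delta=(\bar y^\delta,\bar z^\delta)$ solve
\begin{equation}\label{red}
-d\bar y=g^\delta(t,\bar y,\bar z)\,dt-\bar z\,dN,\qquad\bar y(T)=\phi(\bar x(T)),
\end{equation}
and let $\Theta^*=(y^*,z^*)$ solve the same equation with generator $g^*$. We claim that
\begin{equation}\label{transfer}
\cJ(\delta)=\bar y^\delta(0),\qquad V_0=y^*(0).
\end{equation}

Put $\bar W=W+\int\beta^\delta(t,x^\delta)dt$. Then $(\bar W,Y)$ is a Brownian motion under an equivalent measure, whose density and inverse density have all moments. Regard $\bar x$ and $\Theta^\delta$ as functionals of $(W,Y)$ and evaluate them at $(\bar W,Y)$. This leaves $u$ and $v$ unchanged. It turns $\bar x$ into $x^\delta$, and \eqref{red} into the equation for $(y^\delta,z^\delta)$. Uniqueness gives the first identity.

For a control in $\cA_0$, evaluate $\Theta^*$ at the corresponding $(\bar W,Y)$. Since $g^*\le g$, comparison shows that the cost of this control is at least $y^*(0)$. Conversely, choose a progressive minimizer $a^*(t)$ of $g(t,\Theta^*(t),\cdot)$. Approximate it in measure by $U$-valued step processes, equal to $\alpha_i(W_{\cdot\wedge t_i},Y_{\cdot\wedge t_i})$ on $[t_i,t_{i+1})$. By stability, the associated initial values in \eqref{red} tend to $y^*(0)$. Each of them is the cost of a control in $\cA_0$, namely $\alpha_i(\bar W_{\cdot\wedge t_i},Y_{\cdot\wedge t_i})$, where the control, the state and $\bar W$ are constructed one interval at a time. This proves \eqref{transfer}.

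\emph{Step 2. The second variation.}
Let $\E^\delta$ be the expectation under which $N^\delta=N-\int g_z^\delta(t,\Theta^\delta)dt$ is a Brownian motion. The data of \eqref{red} are bounded, so $\bar y^\delta$ and $y^*$ are bounded. It\^o's formula for $|\bar y^\delta|^2$ gives
\begin{equation}\label{bmo}
\E^\delta\Big[\int_t^T|\bar z^\delta|^2ds\,\Big|\,\mathscr F_t\Big]\le C.
\end{equation}
Write $G(t)=\Delta g(t,\Theta^\delta(t))$, so that $|G|\le C(1+|\bar z^\delta|)$. Let $\Theta'=(y',z')$ solve
\begin{equation}\label{lin}
-dy'=\big(g_y^\delta(t,\Theta^\delta)y'+G\big)dt-z'dN^\delta,\qquad y'(T)=0.
\end{equation}
The process $\Gamma(t)=\exp\int_0^tg_y^\delta\,ds$ is bounded above and away from zero, and
\begin{equation}\label{rep}
\Gamma(t)y'(t)=\E^\delta\Big[\int_t^T\Gamma G\,ds\,\Big|\,\mathscr F_t\Big].
\end{equation}
The increment $\Xi=\Theta^{\delta+s}-\Theta^\delta$ satisfies $\E^\delta(\int_0^T|\Xi|^2dt)^2\le Cs^4$. It solves \eqref{lin} with $G$ replaced by $sG+\varrho$, where $|\varrho|\le C(|s||\Xi|+|\Xi|^2)$. Hence $\Xi/s\to\Theta'$ in $L^2$, and
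\[
|\cJ(\delta+s)-\cJ(\delta)-sy'(0)|\le C\,\E^\delta\int_0^T(|s||\Xi|+|\Xi|^2)\,dt\le Cs^2.
\]
So $\cJ'(\delta)=y'(0)$, the function $\cJ'$ is Lipschitz, and for almost every $\delta$
\begin{equation}\label{second}
\cJ''(\delta)\le C\,\E^\delta\int_0^T(|\Theta'|+|\Theta'|^2)\,dt.
\end{equation}
For the rest of the proof, suppose that $\delta\le1/2$, $\cJ(\delta)\le\cJ(0)$ and $\cJ'(\delta)\le0$.

\emph{Step 3. The regret.}
Put $\hat y=\bar y^\delta-y^*\ge0$ and $\hat z=\bar z^\delta-z^*$, and let
\[
\Lambda(t,a)=g(t,\Theta^*,a)-g^*(t,\Theta^*)\ge0.
\]
By \eqref{transfer}, $\hat y(0)\le\eta$. Expanding $g^\delta$ at $\Theta^\delta$ and using that $\hat y$ is bounded, we get
\begin{equation}\label{regret}
-d\hat y=(\Lambda^\delta+\hat\varrho)\,dt-\hat z\,dN^\delta,\qquad\hat y(T)=0,\qquad|\hat\varrho|\le C_1(\hat y+|\hat z|^2).
\end{equation}
Let $\psi(r)=1-e^{-(2C_1+2)r}$. Since $r\psi'(r)\le\psi(r)$, the drift of $\psi(\hat y)$ is at most
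\[
C_1\psi(\hat y)-\psi'(\hat y)(\Lambda^\delta+|\hat z|^2).
\]
On the range of $\hat y$, the function $\psi'$ is bounded above and away from zero. Gronwall's inequality therefore gives
\begin{equation}\label{small}
\E^\delta\int_0^T(\hat y+\Lambda^\delta+|\hat z|^2)\,dt\le C\eta.
\end{equation}
By \eqref{regret} and \eqref{small}, $\E^\delta|\int_0^T\hat z\,dN^\delta|\le C\eta$. Lemma \ref{holder}(ii) then yields $\E^\delta\int_0^T|\hat z|dt\le C\eta\sqrt L$.

\emph{Step 4. Conclusion.}
We have $|G-\Delta\Lambda|\le C(\hat y+|\hat z|)$ and $\Delta\Lambda\ge-\Lambda(t,u)\ge-2\Lambda^\delta$. So the negative part of $G$ satisfies $\E^\delta\int_0^TG^-dt\le C\eta\sqrt L$. Since $\E^\delta\int_0^T\Gamma G\,dt=\cJ'(\delta)\le0$, the positive part obeys a bound of the same form. Thus
\[
\E^\delta\int_0^T|G|\,dt\le C\eta\sqrt L.
\]
By \eqref{bmo} and \eqref{rep}, $|y'|\le C$ and $\E^\delta|y'(t)|\le C\eta\sqrt L$. It\^o's formula for $|y'|^2$ and equation \eqref{lin} now give, respectively,
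\[
\E^\delta\int_0^T|z'|^2dt\le C\eta\sqrt L,\qquad
\E^\delta\Big|\int_0^Tz'dN^\delta\Big|\le C\eta\sqrt L.
\]
A second use of Lemma \ref{holder}(ii) gives $\E^\delta\int_0^T|z'|dt\le C\eta L$. By \eqref{second}, $\cJ''(\delta)\le C\eta L$.

Lemma \ref{mix} gives $\cJ\ge\cJ(0)-\eps$. Lemma \ref{descent} with $\bar\delta=1/2$ therefore yields $-\cJ'(0)\le C\sqrt{\eps\eta L}+4\eps$. Since $\eps\le\eta$ and $v$ is arbitrary, \eqref{bound1} follows from the derivative formula in Lemma \ref{mix}.
\end{proof}

\begin{cor}\label{cor}
Let Assumption \ref{A} hold.

(i) Suppose that Assumption \ref{M} holds and $V=V_0$; the equality is then automatic if $\sigma_1=0$. Every $\eps$-optimal control with $0<\eps\le1/2$ satisfies $\cR(u)\le C\eps\sqrt{\log(1/\eps)}$.

(ii) Suppose that $b$ is bounded, $\sigma_1$ has a bounded inverse, $\sigma_2=0$, and $h=\kappa^{-1}h_1(x)$ with $h_1$ fixed and injective. Then the constant in \eqref{bound1} is independent of the observation noise level $\kappa$, and $V-V_0\to0$ as $\kappa\to0$.
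\end{cor}

\begin{proof}
For (i), take $\eta=\eps$. If $\sigma_1=0$, choose $\beta=0$. Then $\bar x$, $\Theta^*$ and $a^*$ can be taken $\mathbb F^Y$-progressive, so $V\le J(a^*)=V_0$.

For (ii), take $b_0=0$ and $\beta=\sigma_1^{-1}b$. The assertion about the constant is part of Theorem \ref{thm1}. The objects $g$, $\Theta^*$ and $a^*$, and the step approximations of $a^*$, can be taken $\mathbb F^W$-adapted and independent of $\kappa$. The filtration $\mathbb F^W$ is generated by $I=\int_0^\cdot h_1(\bar x)dt$. So each value of a step approximation is a limit in probability of continuous functions of the past of $I$. Under $\mathbb Q$, the process $\kappa Y$ equals $I$ plus $\kappa$ times an independent Brownian motion. Apply the continuous functions to $\kappa Y$ and select a nearest point of $U$. For small $\kappa$, this gives admissible controls arbitrarily close to $a^*$ in $dt\otimes\mathbb Q$-measure. Stability of \eqref{red} shows that $V\to y^*(0)=V_0$.
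\end{proof}

Next we allow the control to act outside the range of the noise. The path laws for different controls may then be mutually singular, and Step 1 above is no longer available.

\begin{ass}\label{Lin}
For constant matrices $A,B,\Sigma$, we have $b=Ax+Ba$, $\sigma_1=\Sigma$ and $\sigma_2=0$. Moreover $h=h(t,x)$ and $f=-l(t,x,a)$.
\end{ass}

Define the \emph{depth} of the control by
\[
\nu=\inf\big\{j\ge0:\ \operatorname{Ran}B\subset\operatorname{Ran}[\Sigma,A\Sigma,\dots,A^j\Sigma]\big\}\in\{0,\dots,n-1\}\cup\{\infty\}.
\]
The next lemma is a form of Seidman's estimate \cite{S}. We include a short proof.

\begin{lemma}\label{fast}
If $\nu<\infty$, there are matrix functions $\gamma^s(r)$, $0<s\le T$, jointly measurable and zero for $r\ge s$, such that
\[
\int_0^se^{-rA}\Sigma\gamma^s(r)\,dr=e^{-sA}B,\qquad\|\gamma^s\|_{L^2(0,T)}\le Cs^{-\nu-1/2}.
\]
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, $e^{rA}=\sum_{i<n}c_i(r)A^i$ with entire functions $c_i(r)=r^i/i!+O(r^n)$. The functions $r\mapsto s^{-i}c_i(sr)$ in $L^2(0,1)$ extend continuously to $s\in[0,T]$ and are linearly independent for each $s$. The dual basis $P_{j,s}$ in their span is therefore continuous and bounded in $s$. It satisfies
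\[
\int_0^se^{rA}s^{-j-1}P_{j,s}(r/s)\,dr=A^j.
\]
Write $B=\sum_{j\le\nu}A^j\Sigma Q_j$, and take $\gamma^s(r)=\sum_{j\le\nu}s^{-j-1}P_{j,s}(1-r/s)Q_j$ for $r<s$.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumptions \ref{A} and \ref{Lin} hold. Every $(\eps,\eta)$-optimal control satisfies
\[
\cR(u)\le C\eps^{1/2}\omega_\nu(\eta),
\]
where $\omega_\nu$ is given by \eqref{omega} and $C$ depends only on $A,B,\Sigma,U,T,K$ and the dimensions.
\end{theorem}

\begin{proof}
The case $\nu=0$ follows from Theorem \ref{thm1}, so let $\nu\ge1$. We use the state $X=e^{-tA}x$, and keep the letters $h,l,\phi$ for the coefficients in this variable. Put $B_t=e^{-tA}B$, $\Sigma_t=e^{-tA}\Sigma$ and $\theta=v-u$. Then
\[
X^\delta(t)=x_0+\int_0^tB_su\,ds+\int_0^t\Sigma_s\,dW+\delta\xi(t),\qquad\xi(t)=\int_0^tB_s\theta\,ds.
\]
As in \eqref{add},
\[
\cJ(\delta)=\E\big[\rho_T[X^\delta]\,\mathcal C^\delta\big],\qquad
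\mathcal C^\delta=\phi(X^\delta(T))+\int_0^Tl^\delta(t,X^\delta)\,dt.
\]
In this proof, $\E^\delta$ refers to the density $\rho_T[X^\delta]$, and $W^\delta=Y-\int h(t,X^\delta)dt$. The first two derivatives of $\log\rho_t$ at $X^\delta$, in bounded progressive directions $\zeta$ and $\zeta'$, exist in every $L^r$. They are
\begin{equation}\label{N}
\cN_t(\zeta)=\int_0^th_x\zeta\,dW^\delta,\qquad
\cN_t(\zeta,\zeta')=\int_0^th_{xx}(\zeta,\zeta')\,dW^\delta-\int_0^t\langle h_x\zeta,h_x\zeta'\rangle\,dr.
\end{equation}

\emph{Step 1. Early perturbations.}
Suppose that $\theta=0$ after time $2\tau$, where $\tau\le T$. Then $|\xi|\le C\tau$, and $\Delta l=0$ after $2\tau$. For $j\le2$, the $j$th derivatives in $\delta$ of $\rho_T[X^\delta]$ and of $\mathcal C^\delta$ are $O(\tau^j)$ in every $L^r$. Hence $|\cJ''|\le C\tau^2$, and Lemmas \ref{descent} and \ref{mix} give
\begin{equation}\label{early}
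-\cJ'(0)\le C\tau\sqrt\eps+2\eps.
\end{equation}
With $\tau=T$, this proves the theorem for $\nu=\infty$, and also for $\eta$ bounded away from zero. From now on $\nu<\infty$, and $\eta$ is so small that
\[
\tau_*:=\eta^{1/(2\nu+1)}\quad\text{satisfies}\quad2\tau_*^{5/6}\le\min\{T,1/4\}.
\]
Note that $\eps\le\tau_*\sqrt\eps$.

\emph{Step 2. Writing the regret as a sum of nonnegative terms.}
Let $\cV(t,x)$ be the value function for $\mathbb F^W$-progressive controls. The sensor does not affect the cost of such controls, and $\cV(0,x_0)\ge V_0$. The function $\cV$ is bounded and Lipschitz in $x$. It satisfies the dynamic programming principle \cite[Chapter 3]{K}
\begin{equation}\label{dpp}
\cV(s,x)=\inf_{a(\cdot)}\E\Big[\int_s^tl(r,X,a)\,dr+\cV(t,X(t))\Big],\qquad X(s)=x.
\end{equation}
In particular, $|\cV(s,x)-\E\,\cV(t,x+\int_s^t\Sigma_rdW)|\le C(t-s)$.

Let $\psi$ be the mollification of $\cV$ in $x$ at scale $\eta$. Then $|\psi-\cV|\le C\eta$, and $|\partial_x^j\psi|\le C_j\eta^{1-j}$ for $j\ge1$. The preceding inequality shows that $\partial_x^j\psi$ is Lipschitz in $t$, with constant $C_j\eta^{-1-j}$, for every $j\ge0$.

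Take a constant control $a$ in \eqref{dpp}. The dynamics of $X$ commute with translations, so we may mollify the resulting inequality, at the price of adding $C\eta$ to $l$. Dividing by the length of the time interval and letting it shrink, we obtain
\[
F(t,x,a):=\psi_t+\langle B_ta,\psi_x\rangle+\tfrac12\operatorname{tr}(\Sigma_t\Sigma_t^\top\psi_{xx})+l(t,x,a)+C_0\eta\ge0
\]
for almost every $t<T$. One null set of times serves for a countable dense set of $(x,a)$, and hence for all $(x,a)$. Put $F=0$ on this null set. Increasing $C_0$ if necessary, we also have
\[
F(T,x,a):=\phi(x)-\psi(T,x)+C_0\eta\ge0.
\]
Thus $0\le F\le C/\eta$, and $F$ has two bounded continuous derivatives in $x$.

Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and set
\[
I_0(\delta)=\int\E^\delta F(t,X^\delta(t),u(t))\,\mu(dt),\qquad
I_1(\delta)=\int\E^\delta F(t,X^\delta(t),v(t))\,\mu(dt).
\]
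It\^o's formula for $\psi(t,X^\delta(t))$ gives
\begin{equation}\label{D}
D(\delta):=\cJ(\delta)-\psi(0,x_0)+C_0(T+1)\eta=(1-\delta)I_0(\delta)+\delta I_1(\delta).
\end{equation}
Since $J(u)\le V_0+\eta$, we have $D(0)\le C\eta$.

\emph{Step 3. Integration by parts in the state noise.}
Suppose that $\theta=0$ outside $[\tau,\tau']$, where $0<\tau\le1/4$. Put $w=\tau^{\nu-1/2}\le1/2$. We claim that both $I=I_0$ and $I=I_1$ satisfy
\begin{gather}
|I'|\le C\sqrt L\,w^{-1}(I+\eta),\qquad|I''|\le CLw^{-2}(I+\eta),\label{ibp1}\\
\big(\log(I+\eta)\big)''\ge-C(1+\tau'\sqrt L)\,w^{-2}.\label{ibp2}
\end{gather}
We write the argument for $I_0$ and a scalar control. In general one sums over the coordinates of $\theta$. Fix $t$, and for $s\le t$ define
\[
\Pi[X]=\rho_t[X]F(t,X(t),u(t)),\qquad
\iota^s(r)=B_s1_{\{r\ge s\}},\qquad
\zeta^s(r)=1_{\{r<s\}}\int_0^r\Sigma_{r'}\gamma^s(r')\,dr'.
\]
On $[0,t]$ we have $\xi=\int_0^t\theta(s)\iota^sds$. The path $\iota^s$ vanishes before time $s$, at which $\theta(s)$ is known. So \eqref{N} and the stochastic Fubini theorem give, for the derivatives of $\Pi$ at $X^\delta$,
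\begin{equation}\label{fubini}
\Pi'(\xi)=\int_0^t\theta(s)\Pi'(\iota^s)\,ds,\qquad
\Pi''(\xi,\xi)=\int_0^t\!\!\int_0^t\theta(s)\theta(s')\Pi''(\iota^s,\iota^{s'})\,ds\,ds'.
\end{equation}
By Lemma \ref{fast}, adding $\int\gamma^sdr$ to $W$ adds $\zeta^s+\iota^s$ to $X^\delta$. This shift does not change $Y$, $u$ or $v$. Let $\chi$ be bounded and $\mathscr F_t^Y$-measurable, and let $\gamma=\alpha\gamma^s+\alpha'\gamma^{s'}$ with $\alpha,\alpha'\in\R$. The Cameron--Martin formula gives
\[
\E\big[\chi\,\Pi[X^\delta+\alpha\iota^s+\alpha'\iota^{s'}]\big]
=\E\Big[\chi\,e^{\int\gamma\,dW-\frac12\|\gamma\|^2}\,\Pi[X^\delta-\alpha\zeta^s-\alpha'\zeta^{s'}]\Big].
\]
On the right, the argument of $F$ does not move, because $\zeta^s(t)=\zeta^{s'}(t)=0$. Differentiate at $\alpha=\alpha'=0$, with $\chi=\theta(s)$ or $\chi=\theta(s)\theta(s')$, and use \eqref{fubini}. We obtain
\begin{equation}\label{weights}
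I'=\int\E^\delta[FS_1]\,d\mu,\qquad I''=\int\E^\delta[F(S_1^2+S_2)]\,d\mu,
\end{equation}
where
\begin{align*}
S_1(t)&=\int_0^t\theta(s)\Big[\int_0^s\gamma^s\,dW-\cN_t(\zeta^s)\Big]ds,\\
S_2(t)&=\int_0^t\!\!\int_0^t\theta(s)\theta(s')\Big[\cN_t(\zeta^s,\zeta^{s'})-\langle\gamma^s,\gamma^{s'}\rangle_{L^2}\Big]ds\,ds'.
\end{align*}
Under $\E^\delta$, the pair $(W,W^\delta)$ is a Brownian motion. Also $|\zeta^s|\le C\sqrt{\tau'}\,s^{-\nu-1/2}$ for $s\le\tau'$, and $\int_\tau^Ts^{-\nu-1/2}ds\le C/w$. Minkowski's inequality therefore gives, for $r\ge2$,
\[
\|S_1(t)\|_r\le C\sqrt r\,w^{-1},\qquad\|S_2(t)\|_r\le C(1+\tau'\sqrt r)\,w^{-2}.
\]
Now \eqref{ibp1} follows from \eqref{weights} and Lemma \ref{holder}(i), applied on $\Omega\times[0,T]$. For \eqref{ibp2}, apply that lemma only to the term with $S_2$, and use the Cauchy--Schwarz inequality $(I')^2\le I\int\E^\delta[FS_1^2]\,d\mu$.

\emph{Step 4. Late perturbations.}
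Suppose that $\theta=0$ before $\tau=\tau_*^{5/6}$. Let $\delta\le1/2$ satisfy $D(\delta)\le D(0)$ and $D'(\delta)\le0$. By \eqref{D}, $I_0+\delta I_1\le C\eta$. The inequality $D'\le0$ and \eqref{ibp1} give
\[
I_1\le I_0+|I_0'|+\delta|I_1'|\le C\eta\sqrt L\,w^{-1}.
\]
Using \eqref{ibp1} again, we find
\[
D''=(1-\delta)I_0''+\delta I_1''+2(I_1'-I_0')\le C\eta Lw^{-2}=CL\tau_*^{2+(2\nu-1)/6}\le C\tau_*^2.
\]
Lemma \ref{descent} yields
\begin{equation}\label{late}
-\cJ'(0)\le C\tau_*\sqrt\eps.
\end{equation}

\emph{Step 5. Intermediate perturbations.}
Near time $\tau_*$, the argument of Step 4 would lose a logarithm. We avoid this loss by polynomial approximation. Suppose that $\theta=0$ outside $[\tau,2\tau]$, where $\tau=\lambda\tau_*$ and $1\le\lambda\le\tau_*^{-1/6}$. We may assume $D'(0)\le0$. Put $\bar\delta=\lambda^{1/4}\tau_*^{\nu-1/2}$. Then
\begin{equation}\label{scales}
\bar\delta/w\le\lambda^{-1/4},\qquad\tau^{1/2}\le\lambda^{-5/2},\qquad
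\eta/\bar\delta^2=\tau^2\lambda^{-5/2}=\tau_*^2\lambda^{-1/2}.
\end{equation}

Let $\tilde\cJ(\delta)=\E\big[\mathcal C^\delta\rho_T[X^\delta]/\rho_{2\tau}[X^\delta]\big]$ be the cost with the sensor switched off until time $2\tau$. For $j\le2$, the $j$th derivative of $\rho_{2\tau}[X^\delta]-1$ is $O(\tau^{j+1/2})$ in every $L^r$. As in Step 1, this gives
\begin{equation}\label{off}
|\cJ''-\tilde\cJ''|\le C\tau^{5/2}.
\end{equation}
For a fixed path of $Y$ on $[0,2\tau]$, let $G(x)$ be the expected cost of $u$ on $[2\tau,T]$ when $X(2\tau)=x$. By \eqref{N}, $G$ has two uniformly bounded continuous derivatives. Conditioning on $\mathscr F_{2\tau}$ shows that $\tilde\cJ=\E[G(X^\delta(2\tau))+\int_0^{2\tau}l^\delta(t,X^\delta)dt]$. Hence
\[
\tilde\cJ''=\E\Big[G_{xx}(X^\delta(2\tau))(\xi(2\tau),\xi(2\tau))+\int_\tau^{2\tau}\big(2\Delta l_x(t,X^\delta)\xi+l^\delta_{xx}(t,X^\delta)(\xi,\xi)\big)dt\Big].
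\]
Given the whole path of $Y$, the vector $\xi(t)$ is produced by a Cameron--Martin shift of $W$ with derivative $\int_\tau^t\gamma^s\theta(s)ds$. This shift has norm at most $C/w$. So the conditional expectation of a bounded function of $X^\delta(t)$ is smooth in $\delta$, and its $j$th derivative is at most $C_jw^{-j}$ times the supremum of that function. Since $l^\delta$ is affine in $\delta$, it follows that $|\tilde\cJ^{(12)}|\le C\tau^2w^{-10}$.

Let $P$ be the polynomial with $P(0)=D(0)$ and $P'(0)=D'(0)$ whose second derivative is the Taylor polynomial of degree $9$ of $\tilde\cJ''$ at $0$. By \eqref{scales} and \eqref{off}, on $[0,\bar\delta]$ we have
\begin{equation}\label{poly}
|D''-P''|\le C\tau^2\big((\bar\delta/w)^{10}+\tau^{1/2}\big)\le C\eta/\bar\delta^2,\qquad|D-P|\le C\eta.
\end{equation}
Put $m=\eta+\max_{[0,\bar\delta]}D$. All norms on the polynomials of degree at most $11$ are equivalent. After rescaling the interval, \eqref{poly} therefore gives
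\begin{equation}\label{markov}
|D''|\le Cm/\bar\delta^2\quad\text{on }[0,\bar\delta].
\end{equation}

We claim that $m\le C\eta$. Suppose $m>16\eta$, and put $\delta_0=\bar\delta\sqrt{\eta/m}<\bar\delta/4$. By \eqref{markov} and $D'(0)\le0$, we have $D(\delta_0)\le C\eta$. By \eqref{D}, the two functions $I_0+\eta$ and $\bar\delta(I_1+\eta)$ are then at most $C\sqrt{\eta m}$ at $\delta_0$, and at most $Cm$ at $\bar\delta$.

Since $\tau\sqrt L\le C$ and $\bar\delta\le w$, inequality \eqref{ibp2} shows that the logarithms of these functions are within $C$ of convex functions on $[0,\bar\delta]$. Every point of $[\bar\delta/4,\bar\delta/2]$ is a convex combination of $\delta_0$ and $\bar\delta$, with weight at least $1/2$ on $\delta_0$. Hence
\[
0\le D\le Cm(\eta/m)^{1/4}\quad\text{on }[\bar\delta/4,\bar\delta/2].
\]
By \eqref{poly}, $|P|$ obeys the same bound on that interval. By equivalence of norms, it does so on all of $[0,\bar\delta]$. Thus $m\le Cm(\eta/m)^{1/4}$, which proves the claim.

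Now \eqref{markov}, Lemma \ref{descent} and \eqref{scales} give
\begin{equation}\label{middle}
-\cJ'(0)\le C\sqrt{\eps\eta}/\bar\delta=C\lambda^{-1/4}\tau_*\sqrt\eps.
\end{equation}

\emph{Step 6. Summation.}
Split $[0,T]$ into $[0,\tau_*)$, the intervals $[2^j\tau_*,2^{j+1}\tau_*)$ with $1\le2^j\le\tau_*^{-1/6}$, and a remainder contained in $[\tau_*^{5/6},T]$. Given $v\in\cA$, consider for each piece the control that equals $v$ on that piece and $u$ elsewhere. By Lemma \ref{mix}, the expected integral in \eqref{gap} is the sum of the corresponding numbers $-\cJ'(0)$. Adding \eqref{early}, \eqref{late} and the geometric series from \eqref{middle}, we get $\cR(u)\le C\tau_*\sqrt\eps$.
\end{proof}

We now prove the matching lower bound. The examples have a convex control domain and are affine in the control. Thus $\cR$ is exactly the error in the necessary condition of \cite{MST}.

\begin{theorem}\label{thm3}
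Fix $T$, $x_0$ and any matrices $A,B,\Sigma$ with $B\ne0$. Let $U$ be the closed unit ball. There are $K,c,\eta_0>0$ with the following property. For all $0<\eps\le\eta\le\eta_0$, there is a problem satisfying Assumptions \ref{A} and \ref{Lin}, with $h=0$, $\phi=0$ and $l$ affine in $a$, that has an $(\eps,\eta)$-optimal control $u$ with
\[
\cR(u)\ge c\,\eps^{1/2}\omega_\nu(\eta).
\]
Hence the bounds of Theorems \ref{thm1} and \ref{thm2} are optimal up to a constant factor.
\end{theorem}

\begin{proof}
By the definition of $\nu$, there is a row vector $\mathbf c$ with $\mathbf cB\ne0$ and $\mathbf cA^j\Sigma=0$ for $0\le j<\nu$. Rescale $\mathbf c$ and choose $a_0\in U$ so that $\mathbf cBa_0=2$. Fix $0<\tau_0\le T$ such that $\mathbf ce^{tA}Ba_0\ge1$ on $[0,\tau_0]$.

Let $\tau\le\tau_0$. Let $\Psi\ge0$ be smooth and bounded together with its first four derivatives, with $\Psi(0)=0$. Put $\pi(t,x)=\mathbf c(e^{(\tau-t)A}x-e^{\tau A}x_0)$ and
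\[
l(t,x,a)=1_{\{t<\tau\}}\Big[\Psi'(\pi(t,x))\,\mathbf ce^{(\tau-t)A}Ba+\tfrac12\Psi''(\pi(t,x))\,|\mathbf ce^{(\tau-t)A}\Sigma|^2\Big].
\]
The bounds on $\Psi$ below do not depend on $\eps$ or $\eta$, so neither does $K$. By It\^o's formula, $J(u)=\E\,\Psi(\pi(\tau,x^u(\tau)))$ for every $u\in\cA_0$. Hence $V_0\ge0$.

A control $u\in\cA$ is independent of $W$. With $Z$ standard normal, we therefore have $J(u)=\E\,\Phi(m(u))$, where
\[
\Phi(m)=\E\,\Psi(m+sZ),\qquad
m(u)=\int_0^\tau\mathbf ce^{(\tau-t)A}Bu(t)\,dt,\qquad
s^2=\int_0^\tau|\mathbf ce^{tA}\Sigma|^2dt.
\]
In both cases below $\Phi$ is minimal at $0$, so $V=\Phi(0)$. Since $m(a_0)\ge\tau$, every $m\in[0,\tau]$ equals $m(u)$ for a constant control $u\in[0,1]a_0$. For $v=-a_0$ we have $\cJ(\delta)=\Phi(m-\delta(m+m(a_0)))$. Lemma \ref{mix} then gives
\begin{equation}\label{low}
J(u)=\Phi(m),\qquad\cR(u)\ge\tau\Phi'(m)\quad\text{whenever }\Phi'(m)\ge0.
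\end{equation}

\emph{Case $\nu\ge1$.}
If $\nu<\infty$, then $s^2\le C_2\tau^{2\nu+1}$, and we take $\tau=(\eta/C_2)^{1/(2\nu+1)}$. If $\nu=\infty$, then $s=0$, and we take $\tau=\tau_0$. In either case $s^2\le\eta$, and $\sqrt\eps\le\tau\le\tau_0$ if $\eta_0$ is small. Let $\Psi=1-\cos$, so that $\Phi(m)=1-e^{-s^2/2}\cos m$. Choose $m=\sqrt\eps$. Then
\[
J(u)-V\le\eps/2,\qquad J(u)-V_0\le(s^2+\eps)/2\le\eta.
\]
By \eqref{low}, $\cR(u)\ge\tau e^{-s^2/2}\sin\sqrt\eps\ge c\,\eps^{1/2}\omega_\nu(\eta)$.

\emph{Case $\nu=0$.}
Take $\tau=\tau_0$. Since $\mathbf cB\ne0$ forces $\mathbf c\Sigma\ne0$, the number $s$ is positive and fixed. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $R>0$, put $\Psi(r)=\chi(|r|/s-R)$ and
\[
\Phi_1(\alpha)=\Phi(s\alpha)=\E\,\chi(|\alpha+Z|-R).
\]
This function is even and nondecreasing in $|\alpha|$. Choose $R$ so that $\Phi_1(0)=\eta/2$. Then $\mathbb P(|Z|\ge R+1)\le\eta/2$. For small $\eta_0$, this gives $R\ge c\sqrt{\log(1/\eta)}$ and $R\ge\max\{4,2s/\tau\}$. For $0\le\alpha\le1$,
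\[
\Phi_1''(\alpha)=\E\big[\chi(|\alpha+Z|-R)(Z^2-1)\big]\ge\big((R-1)^2-1\big)\Phi_1(\alpha)\ge R^2\eta/4.
\]
Hence $\Phi_1(2/R)-\Phi_1(0)\ge\eta/2$, and some $\alpha\in(0,2/R]$ satisfies $\Phi_1(\alpha)-\Phi_1(0)=\eps/2$. For $m=s\alpha\le\tau$, the control $u$ has $J(u)-V=\eps/2$ and $J(u)\le\eta$. So it is $(\eps,\eta)$-optimal. Finally,
\[
\Phi_1'(\alpha)^2=2\int_0^\alpha\Phi_1'\Phi_1''\ge R^2\eta\eps/4,
\]
and \eqref{low} gives $\cR(u)\ge c\sqrt{\eps\eta\log(1/\eta)}$.
\end{proof}

The cost in Theorem \ref{thm3} may depend on $\eta$. The almost linear order in Corollary \ref{cor}(i) is attained by one fixed, completely observed problem.

\begin{exa}
Let $T=2$, $U=[0,1]^2$, $x_0=0$, $b=h=a_1$, $\sigma_1=0$, $\sigma_2=1$, $f=-a_2$ and $\phi=0$. Then $x=Y$ and $V=V_0=0$. Given a small $\eps$, choose $R$ with $\mathbb P(Z<-R)=\eps$. Put
\[
u(t)=\big(0,\,1_{\{t\ge1,\ Y(1)<-R\}}\big),\qquad v(t)=(1,u_2(t)).
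\]
Then $J(u)=\eps$ and $\cJ(\delta)=\mathbb P(Z<-R-\delta)$. Therefore
\[
\cR(u)\ge(2\pi)^{-1/2}e^{-R^2/2}\ge R\eps=(1+o(1))\,\eps\sqrt{2\log(1/\eps)}.
\]
\end{exa}

\begin{rmk}\label{rmk}
Two of our restrictions are needed for any improvement on the order $1/2$. In both examples below $T=1$, $U=[-1,1]$, $h=0$, $dx=u\,dt+dW$ and $x_0=0$. We take $u\equiv\sqrt\eps$ and $v\equiv-1$.

(a) For coefficients that are not affine in the control, the Hamiltonian difference in \eqref{gap} cannot be replaced by its linearization. With $f=-a^2$ and $\phi=0$, we have $V=V_0=0$ and $J(u)=\eps$. Yet $\cH_a(t,u)(u-v)\ge2\sqrt\eps$.

(b) Theorem \ref{thm1} does not extend to the costs $\gamma(y(0))$ allowed in \cite{MST}. Take $f=0$, $\phi=\sin$ and $\gamma=1-\cos$. Both optimal values are zero, and a constant control $a$ costs $1-\cos(e^{-1/2}\sin a)$. So $u$ is $\eps$-optimal, while for small $\eps$ the derivative of the cost in the direction $v-u$ is at most $-c\sqrt\eps$.
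\end{rmk}

\section{Conclusion}

For the two classes of systems studied here, the largest Hamiltonian gap of an $(\eps,\eta)$-optimal control is of exact order $\eps^{1/2}\omega_\nu(\eta)$. When the value of full information is $O(\eps)$, the order $\eps^{1/2}$ improves to $\eps\sqrt{\log(1/\eps)}$ if the control acts through the noise channels. It improves to $\eps^{(2\nu+3)/(4\nu+2)}$ for linear state equations of finite depth $\nu\ge1$. At infinite depth it does not improve.

For finite $\nu\ge1$, sharpness is proved over a bounded class of costs, and we do not claim that one fixed cost attains the order for all $\eps$. Controlled diffusion coefficients, and nonlinear recursive costs at positive depth, are not covered.

\end{document}
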